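\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Tr}{\mathsf{Track}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A sampler for targets with arbitrary support, with cost polynomial in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling from a smooth density restricted to an unknown set $A\subset\RR^d$, when only the restricted density can be evaluated. The set may be disconnected and arbitrarily rough. We construct a reversible, gradient-free extension of the skipping sampler which learns where to skip. From a warm start its cost is polynomial in $d$, with a universal exponent. The remaining factor depends only on the probability of $A$, the condition number of the unrestricted density, the warmness and the accuracy. In contrast, the skipping sampler, random walk Metropolis and hit-and-run can need $\exp(c\sqrt d)$ steps to cross a single flat gap. We also prove that no algorithm can have cost polynomial in both the dimension and the condition number.
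\end{abstract}

\section{Introduction}

A Markov chain whose target has disconnected support must cross regions in which the target gives no information. The \emph{skipping sampler} of Moriarty, Vogrinc and Zocca \cite{MVZ} does so by prolonging a failed random walk proposal along a line until it re-enters the support. It needs only pointwise values of the target, and it dominates random walk Metropolis (RWM) in the Peskun order. Its authors observe that the advantage fades as the dimension grows, and suggest that the history of the chain might be used to choose better directions \cite[Sections 4.1.2 and 5.1]{MVZ}. This leaves open whether \emph{any} general-purpose sampler can handle disconnected supports efficiently in high dimensions.

We show that one can. Our hypothesis concerns the density before restriction and the mass of the support, but not its shape.

\begin{assumption}\label{ass}
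The target is $\pi=\mu(\,\cdot\mid A)$, where $\mu(dx)\propto e^{-V(x)}dx$ is a probability measure on $\RR^d$, and
\begin{enumerate}[(i)]
\item $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le1$;
\item $\mathrm{Var}_\mu f\le\kappa\int|\nabla f|^2d\mu$ for all smooth $f$, where $\kappa\ge1$;
\item $A$ is a Borel set with $\mu(A)\ge p>0$.
\end{enumerate}
The only access to the target is evaluation of $x\mapsto e^{-V(x)}1_A(x)$.
\end{assumption}

\noindent After rescaling, (i) and (ii) hold for every smooth strongly log-concave $\mu$, with $\kappa$ its condition number. Convexity is not required.

If $V$ could be evaluated outside $A$, one would sample from $\mu$ and reject. Here an evaluation outside $A$ returns zero, as happens when the likelihood comes from a simulator that fails on an unknown set of inputs. Equivalently, an adversary may erase the oracle for $\mu$ on any set of mass up to $1-p$. The remainder can have exponentially many components, and even when $p=0.99$ it can contain gaps of constant width. Such gaps are much wider than the distance that standard algorithms travel in a given direction in one step.

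Theorem~\ref{thm:main} shows that, from a start with density at most $M$ relative to $\pi$, total variation error $\varepsilon$ is reached with
\[
d^{\,C}\exp\Big(C\big(\kappa\log^2\tfrac{4M}{p\varepsilon}\big)^6\Big)
\]
evaluations, where $C$ is universal. The start may lie entirely in one component. We know of no earlier bound polynomial in $d$ for this problem. Theorem~\ref{thm:lower} shows that a factor exponential in a power of $\kappa$ is unavoidable.

\subsection{Related work}

The skipping sampler is related to the ghost sampler for known polyhedra \cite{ghost}, to sequential proposals \cite{PA} and to hit-and-run \cite{Smith}. Polynomial-time sampling is classical for convex bodies and log-concave densities \cite{DFK,AK}, and extends to star-shaped bodies \cite{CDV}. The most general result we know for non-convex sets is that of Vempala and Wibisono \cite{VW}. It requires a warm start, a volume growth condition and a Poincar\'e inequality \emph{for the target}, and so excludes disconnected supports. Our theorem needs neither of the last two conditions. It does not contain theirs, because we need a well-conditioned $\mu$. Movement between disjoint regions of $\RR^3$ is demonstrated numerically in \cite{TN}. A Gaussian $\mu$ can be learned from its truncation \cite{DGTZ}, but under Assumption~\ref{ass} there is no parametric model to learn.

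The effect of inexact gradients or corrupted transitions on a chain is studied in \cite{DK,CCSW,GM}. Closer to our method is \emph{computational concentration of measure} \cite{EMM,BEMN}, in which a sample from a product or Gaussian measure is steered online to a nearby point of a given set. We borrow the idea of steering by the conditional probability of ending in the set. Those algorithms can simulate the underlying measure, whereas simulating $\mu$ is exactly our difficulty. We break this circularity with a hierarchy of time scales, in the spirit of fault-tolerant computation \cite{Gacs}. Accepting a path by comparison with its reversal is a standard device; see for example \cite{Neal}.

Section~\ref{sec:alg} defines the sampler and Section~\ref{sec:results} states the main results. Section~\ref{sec:impl} discusses tuning and limitations, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:proofs} contains the proofs. Throughout, $c,C>0$ are universal constants that may change from line to line, and $O(\cdot)$ hides only such constants.

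\section{Shadow skipping sampler}\label{sec:alg}

The proposal imitates the Langevin diffusion of $\mu$,
\begin{equation}\label{eq:langevin}
dY_t=-\tfrac12\nabla V(Y_t)\,dt+dB_t,
\end{equation}
which passes freely through $A^c$. There its drift is unavailable. However, a point of $A$ within distance $\ell$ of $Y_t$ supplies the drift up to error $\ell$, and by Girsanov's theorem the price of this error does not depend on $d$. We call such a point a \emph{witness}.

To find witnesses we run a \emph{shadow} of the path. It has the same increments, plus a push that keeps it where a short Langevin path has a fair chance of ending in $A$. Short trial paths, called \emph{scouts}, estimate the push. A scout that ends in $A$, when read backwards, is itself a Langevin path leading from $A$ to the shadow. The same method at a shorter time scale can follow it, and so provides fresh witnesses. The proposed point is the shadow minus the accumulated push, which is a straight skip in a learned direction.

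\paragraph{Parameters.} There is one tuning parameter $L$, assumed larger than a universal constant. Let $\lfloor x\rfloor_2$ be the largest integer power of $2$ not exceeding $x$. Put $T_0=\lfloor L^{-4/5}\rfloor_2$, $\eta_1=e^{-L}$, $L_0=L$, and for $j\ge1$
\begin{gather*}
T_j=\big\lfloor L^{-2(1.1)^{j-1}}\big\rfloor_2,\qquad m_j=1000^j,\qquad L_j=m_jL,\qquad R_j=3\sqrt{L_j/T_j},\\
\zeta_j=e^{-L}\eta_j,\qquad \eta_{j+1}=T_j\zeta_j,\qquad n_j=\lceil\eta_{j+1}^{-4}\rceil,\qquad \Delta_j=\lfloor\eta_{j+1}^{4}\rfloor_2,\qquad
\chi_j(u)=\frac{u}{u+\zeta_j}-\frac{u}{u+\eta_j}.
\end{gather*}
Let $J$ be the least $j\ge1$ with $T_j\le d^{-10}$. All paths are read on the grid of mesh $h=\Delta_J$.

\paragraph{Gradients by skipping.} Let $K=\lceil2de^L\rceil$ and $r=T_J/K^2$. For $x\in A$, skip along the $i$-th axis and let $k_i$ be the least $k\ge1$ with $x+kr\mathbf e_i\in A$. Set
\[
A_*=\{x\in A:\ k_i\le K\text{ for all }i\},\qquad G_i(x)=\frac{V(x+k_ir\mathbf e_i)-V(x)}{k_ir}\quad(x\in A_*).
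\]
Testing whether $x\in A_*$ and computing $G(x)$ take at most $dK+1$ evaluations.

\paragraph{Trackers.} A \emph{tracker} reads the values $\gamma_0,\gamma_h,\dots$ of a path with $\gamma_0\in A_*$. After reading $\gamma_{ih}$ it returns a witness $a_i\in A_*$, together with $G(a_i)$. Its random numbers, called its \emph{seed}, are drawn when it is created. It is then deterministic, and can be copied.

A \emph{crew} is a finite family of trackers whose paths currently end at the same point, and which all read the same continuation. The witness of the crew is the member's witness nearest to the current point. A tracker or crew can \emph{guide} a continuation of its path, by generating and then reading
\begin{equation}\label{eq:guide}
Y_{(i+1)h}=Y_{ih}-\tfrac h2G(a_i)+B_{(i+1)h}-B_{ih},
\end{equation}
where $B$ is a new Brownian motion.

The tracker $\Tr_J$ always returns $\gamma_0$. The others are defined recursively, and each also produces a vector called its \emph{report}.

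\begin{algo}[$\Tr_{j-1}$, for $1\le j\le J$, on a path $\gamma$ of duration at most $3T_{j-1}$]\label{alg:track}
Write $T=T_j$ and $t_k=T+k\Delta_j$. On $[0,T]$, feed $\gamma$ to a new $\Tr_j$ and return its witnesses. This tracker forms the crew $\cC_0$. Start the shadow at $z_T=\gamma_T$. For $k=0,1,\dots$, perform \emph{stage} $k$:
\begin{enumerate}
\item Using a separate copy of $\cC_k$ for each, guide $n_j$ independent scouts of duration $T$ from $z_{t_k}$. A scout \emph{lands} if it ends in $A_*$.
\item For each scout that lands, create a new $\Tr_j$ and feed it the scout backwards. These trackers form $\cC_{k+1}$.
\item For each scout that lands, take the report of its new tracker if $j<J$, or $B_T/T$ from \eqref{eq:guide} if $j=J$. Let $\hat g$ be the projection of this vector onto the centred ball of radius $R_{j+1}$.
\item Let $\hat\rho$ be the fraction of scouts that land. Let $\hat\beta$ be the mean of $\hat g$ over these scouts, projected onto the centred ball of radius $R_j$. If $k=0$, report $\hat\beta$.
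\item Put $v_k=\frac12m_j\chi_j(\hat\rho)\hat\beta$. For $t\in[t_k,t_{k+1}]$ set $z_t=z_{t_k}+\gamma_t-\gamma_{t_k}+(t-t_k)v_k$. Feed this segment to $\cC_{k+1}$ and return its witnesses.
\end{enumerate}
If no scout lands, take $\hat\beta=0$ and let the empty crew use $\gamma_0$ as its witness.
\end{algo}

Let $N=T_0/h$. For $y=(y_0,\dots,y_N)$ with $y_0\in A_*$, let $a_i$ be the witnesses that $\Tr_0$ with seed $\xi$ returns on $y$. The density of the guided path given $y_0$ and $\xi$ is
\[
q_\xi(y)=\prod_{i=0}^{N-1}(2\pi h)^{-d/2}\exp\Big(-\frac{|y_{i+1}-y_i+\frac h2G(a_i)|^2}{2h}\Big).
\]
It can be computed for any given $y$. We write $\bar y$ for the reversed path.

\begin{algo}[Shadow skipping sampler, one step from $x\in A$]\label{alg:main}
\leavevmode
\begin{enumerate}
\item With probability $\frac12$, and whenever $x\notin A_*$, stay at $x$.
\item Otherwise draw independent seeds $\xi,\xi'$ and guide a path $y$ from $y_0=x$ using $\Tr_0$ with seed $\xi$.
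\item If $y_N\in A_*$, move to $y_N$ with probability $\min\Big\{1,\dfrac{\pi(y_N)\,q_{\xi'}(\bar y)}{\pi(y_0)\,q_\xi(y)}\Big\}$. In all other cases stay at $x$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:basic}
Let $\pi$ be any density, with $A=\{\pi>0\}$ and $V=-\log\pi$ on $A$.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg:main} is reversible with respect to $\pi$.
\item Each step uses at most $d^{\,C}\exp(CL\log^2L)$ evaluations of the target.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For disjoint $S,S'\subset A_*$, the stationary probability of a move from $S$ to $S'$ is
\begin{equation}\label{eq:flow}
F(S,S')=\tfrac12\,\E_{\xi,\xi'}\int1_S(y_0)1_{S'}(y_N)\min\{\pi(y_0)q_\xi(y),\ \pi(y_N)q_{\xi'}(\bar y)\}\,dy .
\end{equation}
Reversing $y$ and exchanging the seeds shows that $F$ is symmetric.

(ii) Let $c_j$ bound the cost of $\Tr_j$ on one path, with $c_J=dK+1$. Algorithm~\ref{alg:track} has at most $3/\Delta_j$ stages, each costing at most $(n_j^2+2n_j)c_j$. Hence we may take $c_{j-1}=C\eta_{j+1}^{-12}c_j$. Now
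\begin{equation}\label{eq:eta}
\log(1/\eta_{j+1})=(j+1)L+\sum_{i=1}^j\log(1/T_i),
\end{equation}
the numbers $\log(1/T_i)$ grow geometrically, and $\log(1/T_J)\le C\log(dL)$. Therefore $c_0\le d^{\,C}e^{CJ^2L}$. Finally $J\le C\log\log(3d)$. Considering separately the cases $L^2\ge\log d$ and $L^2<\log d$ gives $J^2L\le CL\log^2L+C\log d$.
\end{proof}

The dimension affects only the depth of the recursion, not the branching at a given level. This is possible because the push is estimated by averaging vectors of dimension-free length, supplied by the level below. Estimating it from the indicators of landing alone would cost a factor of $d$ at every level.

\section{Theoretical results}\label{sec:results}

A law $\nu$ is \emph{$M$-warm} if $\nu\le M\pi$. For instance, $\pi$ conditioned on a component of mass $1/M$ is $M$-warm.

\begin{theorem}[Polynomial cost for every support]\label{thm:main}
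There are universal constants $C_0,C$ with the following property. Let Assumption~\ref{ass} hold, let $M\ge1$ and $0<\varepsilon<1$, and put
\[
\Lambda=\kappa\log^2\frac{4M}{p\varepsilon}.
\]
Run Algorithm~\ref{alg:main} with $L\ge C_0\Lambda^5$ from an $M$-warm $X_0$. Then the law of $X_n$ is within total variation distance $\varepsilon$ of $\pi$ for all $n\ge e^{11L}$. For $L=C_0\Lambda^5$, this accuracy is reached with at most $d^{\,C}\exp(C\Lambda^6)$ evaluations.
\end{theorem}

The number of steps is independent of the dimension, and the bound is uniform over all sets $A$ of the given mass. The chain gives the components their correct weights without ever identifying them.

For connected, well-shaped targets one expects cost polynomial in $\kappa$. Erasures change this for every algorithm.

\begin{theorem}[Lower bound]\label{thm:lower}
For every large $d$ there is a family of targets satisfying Assumption~\ref{ass} with $p=c$ and $\kappa\le Cd^5$, and with a common $2$-warm law, such that the following holds. Suppose a randomised algorithm is given samples from this law, makes at most $n$ evaluations, and outputs a point within total variation distance $\frac14$ of $\pi$ for every target in the family. Then $n\ge2^{d-2}-1$. The same is true for a family with $V$ convex, $p=c/d$ and $\kappa\le Cd^4$.
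\end{theorem}

Thus at fixed $p$, $M$ and $\varepsilon$, a bound of the form $d^{\,C}f(\kappa)$ requires $f(\kappa)\ge\exp(c\kappa^{1/5})$ for large $\kappa$, and Theorem~\ref{thm:main} achieves $f(\kappa)=\exp(O(\kappa^6))$.

\section{Implementation and extensions}\label{sec:impl}

The sampler needs a spatial scale at which Assumption~\ref{ass}(i) holds, and the parameter $L$. By Proposition~\ref{prop:basic}, a wrong choice of either affects only its speed. The recursion in that proposition also bounds the number of real arithmetic operations and Gaussian variates by an expression of the same form.

The proof of Theorem~\ref{thm:main} uses only reversibility, laziness and a lower bound on \eqref{eq:flow}. It therefore still applies if each step is replaced, with probability $\frac12$, by a lazy step of the original skipping sampler. The mixture is $\pi$-irreducible whenever the latter is.

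The constants are very large, and we make no claim that Algorithm~\ref{alg:main} is practical as written. The exponents have not been optimised. The dependence on $M/(p\varepsilon)$ is quasi-polynomial, and we do not know whether it can be made polynomial.

\section{Examples}\label{sec:ex}

\subsection{A single gap}

Call a chain a \emph{line sampler} if each step draws a direction $\pm\Phi$ from a fixed law, and then applies a $\pi$-preserving kernel that moves along $x+\RR\Phi$. RWM and hit-and-run are line samplers. So is the skipping sampler, for any underlying proposal and halting index, by the proof of \cite[Proposition 2.1]{MVZ}.

Let $\mu$ be standard Gaussian and $A=\{|\langle x,u\rangle|>1\}$ for a unit vector $u$. Here $\kappa=1$ and $\mu(A)>0.3$, so Theorem~\ref{thm:main} gives polynomial cost.

\begin{proposition}
For every law of $\Phi$ there is a $u$ for which a line sampler, started from $\pi$ conditioned on $\langle x,u\rangle>1$, needs at least $ce^{\sqrt d/2}$ steps to come within total variation distance $\frac14$ of $\pi$.
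\end{proposition}

\begin{proof}
Let $t=d^{1/4}$. For uniformly random $u$ we have $\PP(|\langle\Phi,u\rangle|>1/t)\le2e^{-\sqrt d/2}$. Fix a $u$ satisfying this bound. In stationarity, consecutive states $X,X'$ both have law $\pi$ given $\pm\Phi$. So $|\langle X,\Phi\rangle|$ and $|\langle X',\Phi\rangle|$ are at most $t$, except with probability $Ce^{-\sqrt d/2}$. In that case $|X-X'|\le2t$, and crossing the gap requires $|\langle\Phi,u\rangle|>1/t$. From the given $2$-warm start, a crossing within $n$ steps therefore has probability at most $Cne^{-\sqrt d/2}$.
\end{proof}

\subsection{Rare supports}

The cost must grow at least like $1/p$. Cut Gaussian space into $m+1$ slabs of equal mass, and let $A$ consist of the first slab and one other, chosen at random. Given samples from the first slab, an algorithm making $n$ evaluations ends in the other with probability at most $(n+1)/m$. Efficient sampling of very rare events therefore needs some information about their shape.

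\section{Proofs}\label{sec:proofs}

Assumption~\ref{ass} is in force until Section~\ref{sec:lowerproof}. Let $\bP_z$ be the law of \eqref{eq:langevin} started at $z$, and $P_t$ its semigroup. The stationary law $\bP_\mu$ is invariant under time reversal. We write $\bP f$ for the integral of $f$ under $\bP$.

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:fd}
We have $\mu(A\setminus A_*)\le e^{-L}$, and $|G-\nabla V|\le T_J$ on $A_*$.
\end{lemma}

\begin{proof}
Each coordinate of $G$ has error at most $Kr/2$, which gives the second claim. Integration by parts gives $\int(\partial_iV)^2d\mu\le1$, so translating a set by $u\mathbf e_i$ changes its measure by at most $|u|$. Let $S_i=\{x\in A:k_i>K\}$. As in Kac's recurrence argument, the sets $S_i+kr\mathbf e_i$, $0\le k\le K$, are disjoint. Hence $\mu(S_i)\le1/K+Kr\le2/K$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:gir}
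Let $\bP$ be the law on $[0,t]$ of a well-posed equation $dY_s=b_s(Y)ds+dB_s$ with $Y_0=z$, where $b_s$ may depend on the past of $Y$. Suppose $Z_0=z$ and $dZ_s=(b_s(Z)+w_s)ds+dB_s$, with $w$ progressively measurable. Let $H$ be the event that $|w_s|\le\ell$ for almost all $s\le t$.
\begin{enumerate}[(i)]
\item For $f\ge0$, $\ \E[f(Z);H]\le e^{\ell^2t/2}(\bP f^2)^{1/2}$.
\item If $\PP(H)=1$, $\lambda\ge1$ and $\ell^2t\lambda\le1$, then for bounded vector-valued $f$,
\[
|\E f(Z)-\bP f|\le C\ell\sqrt{t\lambda}\;\bP|f|+Ce^{-\lambda}\sup|f|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $\int_0^s1\{|w|>\ell\}$ becomes positive. Girsanov's theorem gives a measure $\tilde\PP$ under which $Z$ solves the unperturbed equation up to $\tau\wedge t$. The density $\mathcal D=d\PP/d\tilde\PP$ satisfies $\tilde\E\mathcal D^2\le e^{\ell^2t}$, so (i) follows from Cauchy--Schwarz. In (ii), the exponential martingale inequality gives $|\log\mathcal D|\le4\ell\sqrt{t\lambda}$ outside an event of $\tilde\PP$-probability at most $2e^{-6\lambda}$. Split $\tilde\E[|f|\,|\mathcal D-1|]$ according to this event, and use Cauchy--Schwarz on it.
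\end{proof}

Bounds of type (i) compose without loss in the exponent. Suppose $\E[f(X);\Omega]\le c_1(\nu f^2)^{1/2}$ for all $f\ge0$. Suppose also that, given everything generated so far, $X'$ satisfies $\E[f(X')\mid\cdot\,]\le c_2(\nu'_Xf^2)^{1/2}$. Conditioning gives
\begin{equation}\label{eq:compose}
\E[f(X,X');\Omega]\le c_1c_2\Big(\iint f(x,x')^2\,\nu'_x(dx')\,\nu(dx)\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:grad}
Let $\mu(S)>0$, $u_t=P_t1_S$ and $0<s<t\le1$. Then $u_t$ is positive and $C^1$, and
\begin{enumerate}[(i)]
\item $|\nabla\log u_t|\le3\sqrt{\log(1/u_t)/t}$;
\item $\big|\nabla u_t(z)-\E_z[1_S(Y_t)B_t/t]\big|\le u_t(z)\sqrt{2t\log(1/u_t(z))}$;
\item $|\nabla u_t-P_{t-s}\nabla u_s|\le3t\,u_t\sqrt{\log(1/u_t)/s}$;
\item $\|\nabla P_tf\|_{\rm HS}\le2\sup|f|/\sqrt t$ for bounded vector-valued $f$.
\end{enumerate}
Here $P_t$ acts on vector fields componentwise and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
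\end{lemma}

\begin{proof}
The Jacobian $D_s=\partial Y_s/\partial Y_0$ solves $\dot D=-\frac12\nabla^2V(Y)D$, so $\|D_s-I\|\le s$ and $\|D_s\|\le2$. For bounded measurable $f$, the Bismut--Elworthy--Li formula \cite{EL} states that $P_tf\in C^1$ and
\[
\nabla P_tf(z)=\E_z\Big[f(Y_t)\,\frac1t\int_0^tD_s^\top dB_s\Big].
\]
If $\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, Jensen's inequality gives $\E[X\mid E]\le\sigma\sqrt{2\log(1/\PP(E))}$ for every event $E$. Take $E=\{Y_t\in S\}$ and let $X$ be the component, in an arbitrary direction, of $t^{-1}\int D^\top dB$ (with $\sigma^2=4/t$) or of $t^{-1}\int(D-I)^\top dB$ (with $\sigma^2=t$). This proves (i) and (ii).

For (iii), the identity $\nabla u_t(z)=\E_z[D_{t-s}^\top\nabla u_s(Y_{t-s})]$ bounds the left side by $tP_{t-s}|\nabla u_s|$. Now use (i) and the concavity of $x\sqrt{\log(1/x)}$ on $[0,1]$. For (iv), the formula gives $|\nabla P_tf_i|^2\le4P_t(f_i^2)/t$. Sum over $i$.
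\end{proof}

\begin{lemma}\label{lem:lz}
If $f$ is vector-valued and $C^1$ with $\|\nabla f\|_{\rm HS}\le\sigma$, then
\[
\bP_\mu\Big(\sup_{s\le t}|f(Y_s)-f(Y_0)|>u\Big)\le C\exp\big(-cu^2/(\sigma^2t)\big).
\]
\end{lemma}

\begin{proof}
The forward--backward decomposition of Lyons and Zheng \cite{LZ} gives
$2(f(Y_s)-f(Y_0))=\mathcal M_s-(\bar{\mathcal M}_t-\bar{\mathcal M}_{t-s})$.
Here $\mathcal M=\int\nabla f(Y)\,dB$, and $\bar{\mathcal M}$ is the same martingale for the reversed path. A continuous vector martingale with total quadratic variation at most $\sigma^2t$ exceeds $u$ in norm with probability at most $Ce^{-cu^2/(\sigma^2t)}$, in any dimension \cite{KS}.
\end{proof}

The next lemma is our only use of the Poincar\'e inequality.

\begin{lemma}\label{lem:expand}
If $S,S'$ are disjoint with $\mu(S),\mu(S')\ge\omega$, where $\omega\le\frac14$, then for $0<t\le1$,
\[
\bP_\mu(Y_0\in S,\ Y_t\in S')\ge\exp\big(-C\kappa\log^2(1/\omega)/t\big).
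\]
\end{lemma}

\begin{proof}
Let $u=P_{t/2}1_S$ and $u'=P_{t/2}1_{S'}$, so that the probability equals $\int uu'\,d\mu$. By Lemma~\ref{lem:grad}(i), $f=\sqrt{\log(1/u)}$ is $3/\sqrt t$-Lipschitz. Since $\int u\,d\mu\ge\omega$, we have $f\le\sqrt{\log(2/\omega)}$ on a set of measure at least $\omega/2$. The Poincar\'e inequality implies $\mu(|f-\mu f|>x)\le Ce^{-cx\sqrt{t/\kappa}}$ \cite[Section 4.4]{BGL}. Hence $\mu f\le C\sqrt{\kappa/t}\,\log(1/\omega)$. By Markov's inequality, $u\ge\exp(-C\kappa\log^2(1/\omega)/t)$ on a set of measure at least $\frac34$. The same holds for $u'$, and the two sets share measure at least $\frac12$.
\end{proof}

\subsection{Accuracy of the trackers}

Assume $\mu(A_*)>0$. For $1\le j\le J$ write $\rho_j=P_{T_j}1_{A_*}$ and $\beta_j=\nabla\log\rho_j$. Define the tolerances $\ell_0=L^{0.8}$ and, for $j\ge1$,
\[
\ell_j=L^{1/2}T_j^{0.44},\qquad \delta_j=L^{3/2}T_j^{0.38},\qquad \alpha_j=\ell_j\sqrt{T_jL_j}.
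\]
As $L\to\infty$, uniformly in $d$ and $1\le j\le J$,
\begin{align}
&\log(1/\eta_{j+1})\le L_j/100,\qquad \ell_j+T_{j-1}m_jR_j=o(\ell_{j-1}),\label{eq:p1}\\
&T_j\le\alpha_j=o(1),\qquad \delta_{j+1}+\alpha_jR_{j+1}=o(\delta_j),\label{eq:p2}\\
&T_{j-1}(\ell_{j-1}+m_j\delta_j)^2=o(L),\qquad \Delta_j(\ell_{j-1}+m_jR_j)^2\le1,\label{eq:p3}\\
&\sqrt{dT_JL_J}=o(\ell_J),\qquad \ell_J=o(\delta_{J+1}),\qquad R_{J+1}\sqrt{T_J}\ge2\sqrt{dL_{J+1}}.\label{eq:p4}
\end{align}
To check these, use \eqref{eq:eta}, the bound $d\le T_J^{-0.1}$, and the following facts for $j\ge1$: $L\le T_j^{-1/2}$, $T_{j+1}\asymp T_j^{1.1}$, and every fixed power of $m_j$ is $o(T_j^{-0.001})$. Up to such powers,
\[
T_jR_{j+1}\approx L^{1/2}T_j^{0.45},\qquad \alpha_j\approx LT_j^{0.94},\qquad \alpha_jR_{j+1}\approx L^{3/2}T_j^{0.39},\qquad T_j\delta_{j+1}^2\approx L^3T_j^{1.836}.
\]
At the top level, $T_0R_1\asymp L^{0.7}$, $T_0\ell_0^2\asymp L^{0.8}$ and $T_0\delta_1^2\asymp L^{0.68}$. By Lemma~\ref{lem:grad}(i), $|\beta_j|\le R_j$ wherever $\rho_j\ge e^{-L_j}$.

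For $0\le j\le J$, define the set of \emph{good} paths
\[
\cG_j=\{\gamma:\ \gamma_0\in A_*\text{ and }\rho_i(\gamma_{T_i})\ge\eta_i\text{ for all }j<i\le J\}.
\]
We say that $\Tr_j$ \emph{fails} on a continuous path $\gamma$ in either of two cases:
\begin{itemize}
\item $|a_i-\gamma_t|>\ell_j$ for some $i$ and some $t\in[ih,(i+1)h]$;
\item $j<J$ and its report differs from $\beta_{j+1}(\gamma_{T_{j+1}})$ by more than $\delta_{j+1}$.
\end{itemize}
If some member of a crew of level-$j$ trackers does not fail, the triangle inequality shows that the crew's witness stays within $3\ell_j$ of the path.

\begin{proposition}\label{prop:track}
Let $0\le j\le J$, let $\gamma\sim\bP_\mu$ on $[0,3T_j]$, and let the seed be independent of $\gamma$. Then
\[
\PP(\gamma\in\cG_j\text{ and }\Tr_j\text{ fails on }\gamma)\le e^{-L_j}.
\]
\end{proposition}

\begin{proof}
For $j=J$, apply Lemma~\ref{lem:lz} to the identity map and use \eqref{eq:p4}. We now assume the claim for some $j\ge1$ and prove it for $j-1$. Abbreviate $T=T_j$, $\Delta=\Delta_j$, $m=m_j$, $\rho=\rho_j$, $\beta=\beta_j$ and $\alpha=\alpha_j$.

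Extend the scouts to continuous time by $dY=-\frac12G(a_{\lfloor t/h\rfloor})dt+dB$. We analyse a \emph{corrected} run of Algorithm~\ref{alg:track}, in which a scout switches to the true Langevin drift as soon as its crew's witness is more than $3\ell_j$ away. The level-$j$ trackers themselves are unchanged. By Lemma~\ref{lem:fd}, every corrected scout has drift within $2\ell_j$ of the Langevin drift. We will show that, with the required probability, no correction is made and the tracker does not fail. A scout is called \emph{good} if its reversal lies in $\cG_j$.

\medskip\noindent\emph{Step 1: the law of the shadow.} Put
\[
\phi=\Big(\frac{\rho+\zeta_j}{\rho+\eta_j}\Big)^m,\qquad b=\tfrac12\nabla\log\phi=\tfrac m2\chi_j(\rho)\beta .
\]
Then $\phi\le1$ everywhere, $\phi\ge2^{-m}$ on $\{\rho\ge\eta_j\}$, and $\phi\le(2e^{-L})^m$ on $\{\rho<\zeta_j\}$. The field $b$ is bounded and continuous. The diffusion with drift $-\frac12\nabla V+b$ is therefore well posed, and it preserves the finite measure $\phi\,d\mu$.

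On $[t_k,t_{k+1})$ the shadow has drift $-\frac12\nabla V(\gamma_t)+v_k$. Since $|v_k|\le mR_j/2$, \eqref{eq:p1} shows that always
\begin{equation}\label{eq:lag}
|z_t-\gamma_t|\le\tfrac32T_{j-1}mR_j\le\tfrac12\ell_{j-1}.
\end{equation}
Let $\Omega_k$ be the event that $\gamma\in\cG_{j-1}$ and that, throughout $[T,t_k)$, the drift of the shadow is within $\ell_{j-1}+m\delta_j$ of $-\frac12\nabla V(z_t)+b(z_t)$. This event is determined before stage $k$. On $\cG_{j-1}$ we have $\rho(z_T)\ge\eta_j$, so the law of $z_T$ restricted to this event is at most $2^m\phi\,d\mu$. Lemma~\ref{lem:gir}(i), \eqref{eq:p3} and the invariance of $\phi\,d\mu$ give, for $f\ge0$,
\begin{equation}\label{eq:shadow}
\E[f(z_{t_k});\Omega_k]\le e^L2^{m/2}\Big(\int f^2\phi\,d\mu\Big)^{1/2}.
\end{equation}
Given the past, a single scout satisfies the bound of Lemma~\ref{lem:gir}(i) relative to the Langevin law, with constant at most $C$. By \eqref{eq:lag} and \eqref{eq:p3}, so does a single segment of the shadow of duration $\Delta$.

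\medskip\noindent\emph{Step 2: accidents.} For a path $Y$ on $[0,T]$, define
\[
g(Y)=\beta_{j+1}(Y_{T-T_{j+1}})\quad\text{if }j<J,\qquad
g(Y)=\frac1T\Big(Y_T-Y_0+\frac12\int_0^T\nabla V(Y_s)\,ds\Big)\quad\text{if }j=J .
\]
Let $\bar g$ be the projection of $g$ onto the ball of radius $R_{j+1}$. Also set
\[
\Psi=(\Psi_1,\Psi_2)=\big(\rho,\ P_{T/2}\nabla P_{T/2}1_{A_*}\big).
\]
By Lemma~\ref{lem:grad}(iv), $\|\nabla\Psi\|_{\rm HS}\le C/T$. An \emph{accident} at stage $k$ is the intersection of $\Omega_k$ with one of the following events.
\begin{enumerate}[(a)]
\item $\rho(z_{t_k})<\zeta_j$.
\item $|\Psi(z_t)-\Psi(z_{t_k})|>\eta_{j+1}$ for some $t\in[t_k,t_{k+1}]$.
\item The average over the $n_j$ scouts of $1\{\text{lands}\}$, of $1\{\text{lands}\}\bar g/R_{j+1}$, or of $1\{\text{lands, not good}\}$ differs from its conditional mean by more than $\eta_{j+1}$.
\item A tracker created from a good scout of stage $k$ fails on one of the paths fed to it or to its copies. Such a path consists of the reversed scout, then the shadow on $[t_k,t_{k+1}]$, then a scout of stage $k+1$ if that stage exists.
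\item $k=0$, and the member of $\cC_0$ fails on $\gamma|_{[0,T]}$ followed by a scout of stage $0$.
\end{enumerate}
We claim that each of these has probability at most $Ce^L2^me^{-L_j/2}$, where (d) is counted separately for each pair of scouts and (e) for each scout.

For (a) this follows from \eqref{eq:shadow} and the bound on $\phi$. For (b), Lemma~\ref{lem:lz} bounds the probability under $\bP_\mu$ by $C\exp(-c\eta_{j+1}^2T^2/\Delta)\le C\exp(-c\zeta_j^{-2})\le e^{-L_j}$. Now apply \eqref{eq:shadow} and \eqref{eq:compose}. For (c), the scouts are independent and identically distributed given the past, including the seeds of $\cC_k$. Hoeffding's inequality for vectors of norm at most $1$ \cite{Pinelis} gives the bound $C\exp(-cn_j\eta_{j+1}^2)\le e^{-L_j}$.

For (d), apply \eqref{eq:compose} successively to the point $z_{t_k}$, the first scout, the seed of the new tracker, the segment of the shadow, and the second scout. Since $\phi\le1$, we may use the following reference law: $z_{t_k}\sim\mu$, the first scout and the continuation are independent Langevin paths from $z_{t_k}$, and the seed is independent of both. By reversibility, the concatenated path is then a stationary Langevin path, of duration at most $2T+\Delta\le3T$. The induction hypothesis bounds the reference probability by $e^{-L_j}$, which proves the claim for (d). Case (e) is the same, because $\gamma$ is stationary and $\cG_{j-1}\subset\cG_j$.

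There are at most $Cn_j^2/\Delta\le C\eta_{j+1}^{-12}$ events in total. By \eqref{eq:p1}, the probability of any accident is at most
\[
C\exp(0.12L_j+L+m-0.5L_j)\le e^{-L_j/1000}=e^{-L_{j-1}}.
\]

\medskip\noindent\emph{Step 3: the estimates at one stage.} Suppose that $\Omega_k$ holds and that stage $k$ has no accident. In this step $\rho$ and $\beta$ are evaluated at $z=z_{t_k}$. We have $\rho\ge\zeta_j$, and hence
\begin{equation}\label{eq:small}
e^{-L_j}\le\eta_{j+1}\le T\rho\le\alpha\rho .
\end{equation}
First consider a true Langevin path from $z$. It lands with probability $\rho$. By the Markov property, for $i>j$ it lands while $\rho_i(Y_{T-T_i})<\eta_i$ with probability at most $\eta_i$. So it lands without being good with probability at most $2\eta_{j+1}$. We also have
\[
\big|\bP_z[1_{A_*}(Y_T)\,g]-\rho\beta\big|\le T\rho R_{j+1},\qquad \bP_z[1_{A_*}(Y_T)\,|g-\bar g|]\le Ce^{-L_{j+1}}R_{j+1}.
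\]
Indeed, if $j<J$ then $\bP_z[1_{A_*}(Y_T)g]=P_{T-T_{j+1}}\nabla\rho_{j+1}(z)$, and the first bound is Lemma~\ref{lem:grad}(iii). The second holds because $|\beta_{j+1}|>R_{j+1}$ forces $\rho_{j+1}<e^{-L_{j+1}}$, and then $\rho_{j+1}|\beta_{j+1}|\le e^{-L_{j+1}}R_{j+1}$ by Lemma~\ref{lem:grad}(i). If $j=J$ then $g=B_T/T$ under $\bP_z$. The two bounds are then Lemma~\ref{lem:grad}(ii) and a Gaussian tail bound using \eqref{eq:p4}.

Pass from $\bP_z$ to the law of a scout by Lemma~\ref{lem:gir}(ii), with $\ell=2\ell_j$ and $\lambda=L_j$. Then pass to averages $\langle\cdot\rangle$ over the scouts, using the absence of (c). With \eqref{eq:small} this yields
\[
\hat\rho=\rho\,(1+O(\alpha)),\qquad
\langle1\{\text{lands}\}\bar g\rangle=\rho\beta+O(\alpha\rho R_{j+1}),\qquad
\langle1\{\text{lands, not good}\}\rangle=O(\alpha\rho).
\]
In particular there is at least one good scout.

Every good scout satisfies $|\hat g-\bar g|\le\delta_{j+1}$. For $j<J$ this is the absence of (d). For $j=J$ it follows from $|g-B_T/T|\le2\ell_J$ and \eqref{eq:p4}. For the other landing scouts, $|\hat g-\bar g|\le2R_{j+1}$. Since $|\beta|\le R_j$, projecting onto the ball of radius $R_j$ cannot increase the distance to $\beta$. Therefore, by \eqref{eq:p2},
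\begin{equation}\label{eq:report}
|\hat\beta-\beta|\le\delta_{j+1}+C\alpha R_{j+1}\le\delta_j .
\end{equation}

\medskip\noindent\emph{Step 4: the next stage.} Keep the hypotheses of Step 3, and let $t\in[t_k,t_{k+1}]$. The absence of (b), with \eqref{eq:small}, gives $\rho(z_t)=\rho(z_{t_k})(1+O(T))$. By Lemma~\ref{lem:grad}(iii), $|\beta-\Psi_2/\rho|\le CTR_j$ at both $z_t$ and $z_{t_k}$. Using the absence of (b) again, we obtain $|\beta(z_t)-\beta(z_{t_k})|\le CTR_j$.

The function $\chi_j$ satisfies $0\le\chi_j\le1$ and $|u\chi_j'(u)|\le\frac14$. Together with \eqref{eq:report} and \eqref{eq:p2}, this gives
\[
|v_k-b(z_t)|\le\tfrac m2(\delta_j+C\alpha R_j)\le m\delta_j .
\]
By \eqref{eq:lag} and the Lipschitz continuity of $\nabla V$, the event $\Omega_{k+1}$ holds.

\medskip\noindent\emph{Step 5: conclusion.} Suppose $\gamma\in\cG_{j-1}$ and there is no accident. Then $\Omega_0$ holds, and Step 4 shows that every $\Omega_k$ holds. By Step 3 and the absence of (d) and (e), every crew has a member that does not fail. So no scout is ever corrected, and the corrected run coincides with the true one. The witnesses are within $3\ell_j$ of the shadow (or of $\gamma$, before time $T$). By \eqref{eq:lag} and \eqref{eq:p1} they are within $\ell_{j-1}$ of $\gamma$. The report is accurate by \eqref{eq:report} with $k=0$. Thus $\Tr_{j-1}$ does not fail.
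\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $s=\varepsilon/(2M)$ and $\omega=ps/2$. For $C_0$ large we have $e^{-L}\le\omega$, so $\mu(A_*)>0$ by Lemma~\ref{lem:fd}. Let $\gamma\sim\bP_\mu$. By reversibility,
\[
\bP_\mu(\gamma_0\in A_*,\ \rho_i(\gamma_{T_i})<\eta_i)=\int_{\{\rho_i<\eta_i\}}\rho_i\,d\mu\le\eta_i .
\]
Since $\sum_i\eta_i\le2e^{-L}$, Proposition~\ref{prop:track} gives
\begin{equation}\label{eq:top}
\PP(\gamma_0\in A_*\text{ and }\Tr_0\text{ fails on }\gamma)\le3e^{-L}.
\end{equation}

Let $w(y)$ be the density of $y=(\gamma_0,\gamma_h,\dots,\gamma_{T_0})$, so that $w(y)=w(\bar y)$. Writing $\mu$ also for its density, define
\[
E=\{(y,\xi):\ y_0\in A_*,\ \mu(y_0)q_\xi(y)<e^{-4L}w(y)\}.
\]
The measure with density $1_{A_*}(y_0)\mu(y_0)q_\xi(y)$, averaged over $\xi$, gives $E$ mass at most $e^{-4L}$. When the tracker does not fail on $\gamma$, the Langevin drift is within $\ell_0$ of the guided drift. Apply Lemma~\ref{lem:gir}(i) for fixed $y_0$ and $\xi$, with the guided path as the reference law and $\gamma$ as the perturbed process. Then average over $y_0$ and $\xi$ by Cauchy--Schwarz. Since $\ell_0^2T_0\le L$, \eqref{eq:top} gives
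\[
\PP((y,\xi)\in E)\le3e^{-L}+e^{L}(e^{-4L})^{1/2}=4e^{-L}.
\]
The same bound holds for $(\bar y,\xi')$. If neither pair lies in $E$, the minimum in \eqref{eq:flow} is at least $e^{-4L}w(y)$, because $\pi\ge\mu$ on $A$. Hence, for disjoint $S,S'\subset A_*$,
\begin{equation}\label{eq:flowbound}
F(S,S')\ge\tfrac12e^{-4L}\big(\bP_\mu(\gamma_0\in S,\ \gamma_{T_0}\in S')-8e^{-L}\big).
\end{equation}

Now let $S\subset A$ satisfy $s<\pi(S)\le\frac12$. Both $S\cap A_*$ and $A_*\setminus S$ have $\mu$-measure at least $ps-e^{-L}\ge\omega$. Also $\kappa\log^2(1/\omega)=\Lambda$ and $1/T_0\le2L^{4/5}$. For these two sets, Lemma~\ref{lem:expand} shows that the probability in \eqref{eq:flowbound} is at least $\exp(-C\Lambda L^{4/5})\ge e^{-L/2}$, once $C_0$ is large. The stationary flow out of $S$ is therefore at least $e^{-5L}$.

We use the following bound of Lov\'asz and Simonovits \cite[Corollary 1.5]{LS}. Consider a lazy reversible chain with atomless stationary law $\pi$, in which every $S$ with $s<\pi(S)\le\frac12$ has outgoing flow at least $\Phi\cdot(\pi(S)-s)$. From an $M$-warm start, its total variation distance from $\pi$ after $n$ steps is at most $Ms+M(1-\Phi^2/2)^n$. With $\Phi=e^{-5L}$ and $n\ge e^{11L}$, this is at most $\varepsilon/2+M\exp(-e^L/2)\le\varepsilon$. The cost bound follows from Proposition~\ref{prop:basic}(ii). \qed

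\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Let $a=d^{3/2}$ and $Q=[-a,a]^d$. For $\sigma\in\{-1,1\}^d$ put
\[
Q_\sigma=Q+3a\sigma,\qquad A_\sigma=Q\cup Q_\sigma,\qquad H_\sigma=\mathrm{conv}(A_\sigma).
\]
The $2^d$ cubes $Q_\sigma$ are pairwise disjoint and at distance at least $a$ from $Q$. Writing $|\cdot|$ for volume, $|H_\sigma|=(1+3d/2)|Q|$. The target $\pi_\sigma$ is uniform on $A_\sigma$, and the common $2$-warm law is uniform on $Q$.

Fix the randomness of the algorithm, including its warm samples, and run it with the oracle of $Q$ alone. Its queries and output meet at most $n+1$ of the cubes $Q_\sigma$. For every other $\sigma$, the run on $\pi_\sigma$ is identical and ends outside $Q_\sigma$. So for some $\sigma$ the output lies in $Q_\sigma$ with probability at most $(n+1)2^{-d}$. This probability must be at least $\frac14$, which gives the bound on $n$. It remains to verify Assumption~\ref{ass}, with $V$ equal on $A_\sigma$ to a constant that does not depend on $\sigma$.

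Let $\mathbb B$ be the unit ball. For a convex body $S$, let $U_S$ be the convolution of $\frac12\mathrm{dist}(\cdot,S+\mathbb B)^2$ with a smooth symmetric probability density supported in $\mathbb B$. Then $U_S$ is smooth and vanishes on $S$, and
\[
0\preceq\nabla^2U_S\preceq I,\qquad |\nabla U_S|^2\le2U_S,\qquad U_S\ge\tfrac12(\mathrm{dist}(\cdot,S)-1)_+^2 .
\]
If $S$ contains a ball of radius $a$, then $|S+u\mathbb B|\le(1+u/a)^d|S|\le e^{u/\sqrt d}|S|$. Consequently $\int e^{-U_{H_\sigma}}\le Cd|Q|$, and the probability measure proportional to $e^{-U_{H_\sigma}}$ has $\E|X|^2\le Cda^2=Cd^4$. A log-concave measure has Poincar\'e constant at most $C\,\E|X|^2$ \cite{Bobkov}. Taking $V=U_{H_\sigma}$ proves the convex case.

For the case of constant $p$, put $\lambda=\log d$. Fix a smooth nondecreasing $\theta$ with $\theta(0)=0$ and $\theta=1$ on $[1,\infty)$, and let
\[
V=U_{H_\sigma}+\lambda\theta(U_Q/\lambda)+\lambda\theta(U_{Q_\sigma}/\lambda).
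\]
Then $\|\nabla^2V\|_{\rm op}\le C$. The sets $\{U_Q<\lambda\}$ and $\{U_{Q_\sigma}<\lambda\}$ are disjoint and have volume at most $C|Q|$. We have $V\ge\lambda$ on them, $V=\lambda$ on $A_\sigma$, and $V=U_{H_\sigma}+2\lambda$ outside them. Thus
\[
\int e^{-V}\le Ce^{-\lambda}|Q|+Ce^{-2\lambda}d|Q|\le Ce^{-\lambda}|Q|,
\]
and so $\mu(A_\sigma)\ge c$. Finally, $V-U_{H_\sigma}$ takes values in $[\lambda,2\lambda]$. A perturbation with oscillation $\lambda$ multiplies the Poincar\'e constant by at most $e^\lambda=d$ \cite[Section 4.2]{BGL}, so $\kappa\le Cd^5$. Rescaling space by a constant factor gives Assumption~\ref{ass}(i). \qed

\end{document}
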